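# Fundamental Limits of Score-Based Quickest Change Detection and Fault Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the first-order optimal delay of multi-stream change detection and fault isolation when the model is consulted only through $q$ score evaluations per time step. We assume that the denoiser $x+\nabla\log f(x)$ takes values in a known compact convex set and is reported with a known uniform accuracy $\varepsilon\ge0$. No calibration constant is supplied, and the error guarantees must hold for all densities of the unaffected streams in this class. For a fixed number of streams whose changes are visible at accuracy $\varepsilon$, the optimal delay at false alarm level $\alpha$ and misidentification level $\beta$ is asymptotic to $|\log(\alpha\wedge\beta)|/R(q,\varepsilon)$, where $R$ is given by an optimal transport formula. With exact scores, $R$ equals the Kullback–Leibler divergence if and only if $q$ is at least a Wasserstein-1 cost between the post- and pre-change densities. The lower bound covers all adaptive randomized procedures. One algorithm, which needs neither normalizing constants nor the SCUSUM multiplier, attains the rate $R$ within any prescribed tolerance. Only score evaluations are counted; other computation is free.

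## I. Introduction

A system that monitors several data streams must notice a change quickly and name the stream in which it occurred. For known densities this problem is well understood. The CUSUM algorithm accumulates evidence at the Kullback–Leibler (KL) rate [1], [2], and the min-CUSUM algorithm also controls the probability of naming the wrong stream [3].

For high-dimensional data, one often has only a network that returns the score $\nabla\log f$. The SCUSUM algorithm [4] works with differences of Hyvärinen scores, and Chen, Moushegian, Tarokh and Banerjee [5] extended it to fault identification. Their min-SCUSUM algorithm accumulates evidence at rate $\lambda D_F(g\|f)$, where $D_F$ is the Fisher divergence. They pose the problem of minimizing the delay under both error constraints, and offer this algorithm as an approximate solution.

Two things separate that result from an optimality theory. First, there is no lower bound specific to scores, so it is not known whether the loss relative to min-CUSUM is necessary. Second, the multiplier $\lambda$ solves an integral equation under $f$. Like a normalizing constant, it is global information, and the error guarantees depend on it.

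In this paper, we ask how fast a fault can be identified when the guarantees must rest on score evaluations. We assume a known range for the denoiser and a known uniform bound on the score error. Our contributions in this setting are as follows.

- We find the exact first-order optimal delay as a function of the evaluation budget and the score accuracy (Theorem V.6). The budget is shared by a fixed number of streams, and the rate does not depend on that number.
- We show that one transport cost $q^*$ governs the loss. Exact scores give the KL rate if and only if $q\ge q^*$. A budget $q\le\mathrm{KL}$ gives a rate of at most $q(1+\log(\mathrm{KL}/q))$ (Corollary III.3).
- We give a multiplier-free algorithm, TCUSUM, that comes arbitrarily close to the optimal rate in all streams at once.
- For scores that may vary from frame to frame, we show that the misidentification constraint imposes the same limit at every change point, however many evaluations precede the change (Theorem V.7).

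A procedure that may trust more, such as a parametric form or the exact $\lambda$, is outside our lower bound. Also, the generic initialization of TCUSUM uses a grid, so its delay guarantee is asymptotic for fixed dimension. Its false alarm guarantee is nonasymptotic and holds for any initialization.

Section II formulates the problem, and Section III introduces the rate. Section IV describes the algorithm. Section V analyzes it and proves optimality. Section VI works out two examples.

### A. Related Work

Several methods aim at the KL rate without normalized densities. LPA-CUSUM [6] assumes unbiased estimates of the log-ratio of the normalizing constants. Besag–Clifford e-values [7] use unnormalized densities and a Markov chain that preserves the null law. Diffusion-integrated scores [8] have a KL drift but still need a calibrated multiplier. The sequential Stein test [9] uses scores together with an a priori bound, as we do. Optimal rates for general composite nulls, without an oracle, are characterized in [10]. To our knowledge, none of these works gives a lower bound in terms of score evaluations.

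Our construction uses known tools. Transporting a sample and correcting by a density ratio is the idea of targeted free energy perturbation [11]. The Poisson product estimator is classical [12], and it was applied to line integrals of scores in [13] for sampling. Cyclic inspection of streams follows [14]. The last step of our lower bound is a change of measure as in [15], and its perturbations are a randomized form of the laminates of the calculus of variations [16]. What is new is the rate, the proof that no procedure exceeds it, and the choice of transport and Poisson intensity that attains it.

## II. Problem Formulation

There are $d\ge2$ independent streams with independent observations $X_{i,n}\in\mathbb R^m$. Under $P_{\nu,j}$, stream $j$ has density $f_j$ up to time $\nu\ge 0$ and $g_j$ afterwards, and every other stream $i$ keeps its density $f_i$. Under $P_\infty$ nothing changes.

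Fix a known compact convex set $K\subset\mathbb R^m$. A smooth positive density $h$ is **admissible** if its denoiser
$$v_h(x)\triangleq x+\nabla\log h(x)$$
takes values in $K$. Knowing $v_h(x)$ is the same as knowing the score. If $h$ is the law of $S+Z$, with $S\in K$ and independent standard Gaussian noise $Z$, then $v_h(x)=\mathbb E[S\mid S+Z=x]\in K$. After scaling, this covers Gauss–Bernoulli restricted Boltzmann machines (GB-RBMs) and Gaussian-smoothed images.

**Definition II.1 (Oracle).** An oracle is a smooth map $v:\mathbb R^m\to K$. For $\varepsilon\in[0,1)$, a pair $(h,v)$ is **compatible** if $h$ is admissible and
$$v_h(x)\in(1-\varepsilon)v(x)+\varepsilon K\quad\text{for all }x.$$
One **evaluation** returns $v$ and all its derivatives at one point.

For $\varepsilon=0$ the oracle is exact. If $K$ is a cube, the oracle locates each coordinate of the denoiser within a fraction $\varepsilon$ of its range.

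Each stream has a pre-change and a post-change oracle. In the **nominal model**, the densities $f_i,g_i$ are admissible and the oracles are $v_{f_i},v_{g_i}$. A procedure consists of a stopping time $T\ge1$, a diagnosis $D$, and a rule for choosing evaluations. It may be adaptive and randomized. It has **budget** $q>0$ if at each time $n$ it makes at most $\lfloor qn\rfloor-\lfloor q(n-1)\rfloor$ evaluations, summed over all oracles. Let $\mathcal F_n$ be generated by the observations and randomization up to time $n$.

Let $\mathcal C_{q,\varepsilon}(\alpha,\beta)$ be the set of procedures with budget $q$ that satisfy the following constraints.

**(C1)** If the pre-change densities and oracles are replaced by any compatible pairs, then $\mathbb E_\infty[T]\ge1/\alpha$ and $P_\infty(T\le n)\le\alpha n$ for all $n$.

**(C2)** For every $j$, if this replacement is made in the streams other than $j$, then
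$$P_{\nu,j}(\nu<T<\infty,\ D\ne j)\le\beta\,P_{\nu,j}(T>\nu)\quad\text{for all }\nu.$$

These are the constraints of [5], required for every compatible model of the unaffected streams, with a finite-horizon false alarm bound added. Our lower bound in terms of $\beta$ uses only (C2). Without uniformity over models, a procedure could have the likelihood ratio built in and ignore the oracles. We still allow a procedure to be designed for the nominal model, but it must remain valid when the model is different.

The delay is Lorden's, computed in the nominal model:
$$\mathcal J_j[T]\triangleq\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E_{\nu,j}[(T-\nu)^+\mid\mathcal F_\nu].$$
We seek its infimum over $\mathcal C_{q,\varepsilon}(\alpha,\beta)$ as $\Lambda\triangleq|\log(\alpha\wedge\beta)|\to\infty$.

## III. The Score Evaluation Rate

### A. Definition

Let $\varphi$ be the standard Gaussian density, $\kappa(z)=\max_{k\in K}k\cdot z$, and $r=\max_{k\in K}|k|$. Let $\mathcal H$ be the set of densities $h\propto\varphi e^{V_h}$ with
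$$V_h(0)=0,\qquad V_h(x)-V_h(y)\le\kappa(x-y)\quad\text{for all }x,y.$$
Its smooth members are exactly the admissible densities, and for them $v_h=\nabla V_h$.

All members satisfy $|\log(h/\varphi)(x)|\le r|x|+C$ with a common constant. By the Arzelà–Ascoli theorem, $\mathcal H$ is compact under locally uniform convergence of $V_h$. By dominated convergence, KL divergence is continuous on $\mathcal H\times\mathcal H$.

**Definition III.1 (Score Evaluation Rate).** For $f,g,h\in\mathcal H$ and $\theta\in[0,1]$, let $f_{\theta,h}\in\mathcal H$ be the density proportional to $f^{1-\theta}h^\theta$. Define
$$\Gamma(\theta)\triangleq\min_{h\in\mathcal H}\mathrm{KL}(g\|f_{\theta,h}),\qquad R(q,\varepsilon)\triangleq\min_{\varepsilon\le\theta<1}\Big\{\Gamma(\theta)+q\log\frac{1-\varepsilon}{1-\theta}\Big\}.\tag{1}$$
We write $R_j$ for the rate of the pair $(f_j,g_j)$.

The formula describes the most likely way for an unaffected stream to look faulty. Its density can be close to $f_{\theta,h}$ while its oracle agrees with $v_f$ on a fraction $(1-\theta)/(1-\varepsilon)$ of the space. The first term is the cost of its data resembling $g$. The second is the cost of every evaluation missing the discrepancy.

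By (1), $R$ is nonnegative, and it is concave and nondecreasing in $q$. By compactness, it is continuous in $(f,g)$.

### B. Transport Representation

Define
$$c(x,y)\triangleq\kappa(x-y)+V_f(y)-V_f(x),\qquad W(g,p)\triangleq\min_\pi\int c\,d\pi,$$
where $\pi$ ranges over couplings of $g$ and $p$. The cost $c$ is nonnegative, vanishes on the diagonal, and satisfies the triangle inequality. Thus $W$ is a Wasserstein-1 cost, in general asymmetric.

Let $\psi_q(w)=0$ for $w\le q$, and $\psi_q(w)=w-q-q\log(w/q)$ for $w>q$. This function is nondecreasing and 1-Lipschitz. Differentiation in $\theta$ gives, for $w\ge0$,
$$\Psi_q(w)\triangleq\max_{\varepsilon\le\theta<1}\Big\{\theta w-q\log\frac{1-\varepsilon}{1-\theta}\Big\}=\varepsilon w+\psi_q((1-\varepsilon)w).\tag{2}$$

**Theorem III.2.** For all $f,g\in\mathcal H$,
$$R(q,\varepsilon)=\max_{p\in\mathcal H}\big\{\mathrm{KL}(g\|f)-\mathrm{KL}(p\|f)-\Psi_q(W(g,p))\big\}.\tag{3}$$

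*Proof.* See Appendix A. ∎

**Corollary III.3.** Let $f\ne g$ be admissible. Write $\mathrm{KL}=\mathrm{KL}(g\|f)$ and $q^*=W(g,f)$, and let $W_1$ be the Euclidean Wasserstein-1 distance.

(a) $\mathrm{KL}(g\|f)+\mathrm{KL}(f\|g)\le q^*\le\operatorname{diam}(K)\,W_1(g,f)$.

(b) $R(q,\varepsilon)\le\mathrm{KL}$, with equality if and only if $\varepsilon=0$ and $q\ge q^*$.

(c) $R(q,\varepsilon)\ge(\mathrm{KL}-\varepsilon q^*)\min\{1,q/q^*\}$.

(d) If $q\le\mathrm{KL}$, then $R(q,\varepsilon)\le q(1+\log(\mathrm{KL}/q))$.

(e) $R(q,\varepsilon)=0$ if and only if $(g,v_f)$ is compatible.

*Proof.* For (a), put $u=\log(g/f)$. Integrate $u(x)-u(y)\le c(x,y)\le\operatorname{diam}(K)|x-y|$ and minimize over couplings.

For (b), both subtracted terms in (3) are nonnegative. They vanish exactly when $p=f$ and $\Psi_q(q^*)=0$, and $q^*>0$ by (a).

For (c), take $p=f$ at budget $q^*$, and use concavity and monotonicity in $q$.

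For (d), $\Psi_q$ is nondecreasing in $\varepsilon$, so we may take $\varepsilon=0$. Hölder's inequality gives $\mathrm{KL}(g\|f_{\theta,g})\le(1-\theta)\mathrm{KL}$. Take $1-\theta=q/\mathrm{KL}$ in (1).

For (e), the minimum in (1) is zero exactly when $g=f_{\varepsilon,h}$ for some $h\in\mathcal H$. This is compatibility of $(g,v_f)$. ∎

We call the change **visible** if $R>0$. By (e), every change is visible when $\varepsilon=0$.

## IV. TCUSUM Stopping and Diagnosis Algorithm

The transport CUSUM (TCUSUM) algorithm moves each observation toward the pre-change distribution and evaluates the score at random points along the way. Its parameters are a threshold $b$ and a tolerance $\eta\in(0,1)$. Time is divided into blocks of length $L=\lceil b^{2/3}\rceil$.

**Increment.** A *design* for a stream has two parts. The first is a coupling $\pi(dx,dy)=\hat g(x)\,dx\,Q(x,dy)$ of positive densities $\hat g$ and $p$. The second is, for each $x\ne y$, a positive bounded intensity $\rho(t)$ on $[0,1]$.

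Given an observation $x$, draw $y\sim Q(x,\cdot)$ and a Poisson process $\mathcal N$ with intensity $\rho$. Put $x_t=x+t(y-x)$. With the pre-change oracle $v$, define
$$a(t)=(1-\varepsilon)\big[v(x_t)\cdot(y-x)+\kappa(x-y)\big]+\eta|x-y|\ \ge0,\tag{4}$$
$$\mathcal E=\frac{\hat g(x)\varphi(y)}{p(y)\varphi(x)}\exp\Big\{\int_0^1\rho-\kappa(x-y)-\eta|x-y|\Big\}\prod_{t\in\mathcal N}\frac{a(t)}{\rho(t)}.\tag{5}$$
If $x=y$, set $\rho=0$. Computing $\mathcal E$ takes $|\mathcal N|$ evaluations. If $y=S(x)$ for a diffeomorphism $S$, then $\hat g(x)/p(y)=|\det\nabla S(x)|$, so a trained transport map can also be used.

**Initialization.** Let $\ell$ be the largest integer with $2d(2\ell^2+1)^m\le qL-1$. We take $b$ large enough that $\ell\ge1$. During the first block, do the following for each stream.

1. Evaluate both oracles on the grid $\ell^{-1}\mathbb Z^m\cap[-\ell,\ell]^m$. Round the values to a finite $1/\ell$-net of $K$. Extend them by nearest neighbors to fields $\hat v_f,\hat v_g:\mathbb R^m\to K$.
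2. Choose $\hat f\in\mathcal H$ that minimizes $\int|\nabla V_{\hat f}-\hat v_f|^2\varphi$ to within $1/\ell$. Choose $\hat g$ likewise.
3. Let $p$ be a maximizer in (3) for $(\hat f,\hat g)$ at budget $q'=(1-\eta)q$. Let $\pi$ be an optimal coupling of $\hat g$ and $p$ for the cost $\hat c$ built from $\hat f$.
4. Let $\hat a$ be (4) with $\hat v_f$ in place of $v$, and set
$$\bar a=\int\!\!\int_0^1\hat a\,dt\,d\pi,\qquad z=\max\{1,\bar a/q'\},\qquad\rho=\hat a/z.$$

The rounding leaves finitely many cases, so these choices can be fixed in advance.

**Stopping and diagnosis.** For each block $k$, one stream is inspected, starting with stream 1. Its $L$ observations from block $k$ are processed during block $k+1$, in which at least $qL-1$ evaluations are available. The auxiliary variables are drawn first. If they call for more than $qL-1$ evaluations, set $G_k=0$. Otherwise let $G_k$ be the product of the $L$ increments. With $Z_0=0$, put
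$$Z_k=\begin{cases}Z_{k-1}+\log G_k,&G_k\ge2,\\0,&G_k<2.\end{cases}$$
In the first case the same stream is inspected again. In the second, inspection moves to the next stream in cyclic order. Define
$$\tau=\inf\{k:Z_k\ge b\},\qquad T(b)=(\tau+1)L,$$
and let $D$ be the stream inspected for block $\tau$. This procedure has budget $q$.

## V. Analysis and Optimality

Let $\mathcal G_k$ be generated by the observations and auxiliary variables belonging to blocks $1,\dots,k$. A *visit* is a maximal run of blocks in which the same stream is inspected.

### A. Consistency

**Lemma V.1.** If $(h,v)$ is compatible and $x\sim h$, then $\mathbb E[\mathcal E]\le1$ for every design.

*Proof.* The product in (5) has conditional mean $\exp\int_0^1(a-\rho)$ given $(x,y)$. Every $k\in K$ satisfies $k\cdot(y-x)+\kappa(x-y)\ge0$, so compatibility gives
$$\int_0^1a-\eta|x-y|\le\int_0^1v_h(x_t)\cdot(y-x)\,dt+\kappa(x-y)=V_h(y)-V_h(x)+\kappa(x-y).$$
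Hence
$$\mathbb E[\mathcal E\mid x,y]\le\frac{\hat g(x)h(y)}{p(y)h(x)}.\tag{6}$$
Integrating the right side against $h(x)\,dx\,Q(x,dy)$ gives $\int(h/p)(y)\,d\pi=1$. ∎

**Lemma V.2.** There is a constant $C_0$, depending only on $m$ and $K$, with the following property. Suppose that stream $j$ is nominal and is inspected for a block $k$ lying entirely after its change. For every $s<R_j(q,\varepsilon)-C_0\eta$,
$$P_{\nu,j}(\log G_k<sL\mid\mathcal G_{k-1})=O(1/L),\qquad b\to\infty.$$
The bound does not depend on $k$, $\nu$, or the other streams.

*Proof.* See Appendix C. ∎

### B. False Alarm Analysis

**Theorem V.3.** For all compatible pre-change pairs, $P_\infty(T(b)\le n)\le ne^{-b}$ for every $n$, and $\mathbb E_\infty[T(b)]\ge e^b$.

*Proof.* If the inspected stream is unchanged throughout block $k$, Lemma V.1 gives $\mathbb E[G_k\mid\mathcal G_{k-1}]\le1$. This has two consequences, conditionally on the past.

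(F1) By Markov's inequality, such a block ends the visit without an alarm with probability at least $1/2$.

(F2) By the maximal inequality for nonnegative supermartingales, a new visit raises an alarm using only such blocks with probability at most $e^{-b}$.

At most one visit starts in each block. Thus $P_\infty(\tau\le n)\le e^{-b}\sum_{k\le n}P_\infty(\tau\ge k)$. Since $T(b)\ge\tau$, the first claim follows. Letting $n\to\infty$ gives the second, which is trivial if $P_\infty(\tau=\infty)>0$. ∎

### C. Delay and Probability of False Isolation

**Theorem V.4.** Let stream $j$ be nominal with $R_j(q,\varepsilon)>C_0\eta$. As $b\to\infty$,
$$\mathcal J_j[T(b)]\le\frac{(1+o(1))\,b}{R_j(q,\varepsilon)-C_0\eta}.$$
For all large $b$, uniformly over compatible pairs in the other streams,
$$\sup_{\nu\ge0}P_{\nu,j}(D\ne j\mid T(b)>\nu)\le6be^{-b}.$$

*Proof.* Fix $0<s<R_j-C_0\eta$. Put $M_1=\lceil b/(sL)\rceil$ and $k_1=\lceil\nu/L\rceil$. All blocks after $k_1$ follow the change, and $\mathcal F_\nu\subset\mathcal G_{k_1}$.

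By (F1), from any state it takes at most $2d$ blocks on average until the procedure stops or stream $j$ is inspected. By Lemma V.2, the alarm then comes within $M_1$ blocks, except with probability $O(M_1/L)=O(b^{-1/3})$. If it does not, the same argument applies again. Therefore
$$\mathbb E_{\nu,j}[(\tau-k_1)^+\mid\mathcal G_{k_1}]\le\bar\tau\triangleq\frac{2d+M_1}{1-O(b^{-1/3})}.\tag{7}$$
It follows that $\mathcal J_j\le(\bar\tau+2)L=(1+o(1))b/s$. Letting $s$ increase proves the delay bound.

For false isolation, put
$$k_0=(\lfloor\nu/L\rfloor-1)^+,\qquad M=\lceil b/\log2\rceil,\qquad k'=(k_0-M)^+.$$
Then $\{T(b)>\nu\}=\{\tau>k_0\}$, and all blocks up to $k_0$ precede the change. A visit lasts at most $M$ blocks, so one that raises an alarm after block $k_0$ starts after block $k'$. Applying (F2) to the streams other than $j$ gives
$$P_{\nu,j}(\tau>k_0,\,D\ne j)\le e^{-b}\sum_{k>k'}P_{\nu,j}(\tau\ge k)\le e^{-b}\Big(M P_{\nu,j}(\tau>k')+\mathbb E_{\nu,j}[(\tau-k_0)^+]\Big).$$

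If $k'<k_0$, apply (F1) to block $k'+1$ and (F2) to the later visits. For large $b$ this yields
$$P_{\nu,j}(\tau>k_0\mid\tau>k')\ge\tfrac12-Me^{-b}\ge\tfrac14,$$
and the bound is trivial if $k'=k_0$. Since $0\le k_1-k_0\le2$, (7) gives $\mathbb E_{\nu,j}[\tau-k_0\mid\tau>k_0]\le\bar\tau+2$. The conditional error probability is thus at most $(4M+\bar\tau+2)e^{-b}$. The claim follows because $4/\log2<6$ and $\bar\tau=O(b^{1/3})$. ∎

### D. Lower Bound and Optimal Delay

**Theorem V.5.** For every nominal model, every $j$, and every $s>R_j(q,\varepsilon)$,
$$\sup_{(T,D)\in\mathcal C_{q,\varepsilon}(\alpha,\beta)}P_{0,j}(T\le\Lambda/s)\to0,\qquad\Lambda\to\infty.$$

*Proof.* See Appendix B. ∎

**Theorem V.6 (Main Theorem).** Fix $d\ge2$, $q>0$, $\varepsilon\in[0,1)$, and a nominal model in which every change is visible. For every $j$, as $\alpha\wedge\beta\to0$,
$$\boxed{\ \inf_{(T,D)\in\mathcal C_{q,\varepsilon}(\alpha,\beta)}\mathcal J_j[T]\ \sim\ \frac{|\log(\alpha\wedge\beta)|}{R_j(q,\varepsilon)}.\ }$$
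If $C_0\eta<\min_iR_i$, then TCUSUM with $b=\Lambda+2\log\Lambda$ belongs to the class for all large $\Lambda$. It satisfies $\mathcal J_j\le(1+o(1))\Lambda/(R_j-C_0\eta)$ for all $j$ simultaneously.

*Proof.* For large $\Lambda$ we have $e^{-b}\le\alpha$ and $6be^{-b}\le\beta$. The claims about TCUSUM then follow from Theorems V.3 and V.4. Since $\eta$ is arbitrary, they give the upper bound. The lower bound follows from Theorem V.5 and $\mathcal J_j[T]\ge\mathbb E_{0,j}[T]$. ∎

### E. Frame-Dependent Scores

Theorem V.5 concerns an early change. If the densities never vary, a long quiet period can be used for calibration. Such calibration need not carry over when the score network is conditioned on earlier frames, as is natural for video.

In the **frame-dependent setting**, the streams are conditionally independent given the past. The pre-change pair $(h_{i,n},v_{i,n})$ may depend on $n$ and on earlier observations, and $v_{i,n}$ can be evaluated from time $n$ on. Constraints (C1) and (C2) range over all such compatible sequences. The nominal model is unchanged. TCUSUM uses $v_{i,1}$ for initialization and $v_{i,n}$ for the increment of $X_{i,n}$.

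**Theorem V.7.** Theorem V.6 holds in the frame-dependent setting. Moreover, for each $j$ and $s>R_j(q,\varepsilon)$ there is a finite set $\mathcal S$ of compatible pairs, independent of $\alpha$ and $\beta$, with the following property. Any procedure with budget $q$ that satisfies (C2) in the nominal model, and for deterministic sequences from $\mathcal S$ in stream $j$, has
$$\mathbb E_{\nu,j}[T-\nu\mid T>\nu]\ge(1-o(1))\frac{|\log\beta|}{s},\qquad\beta\to0,$$
uniformly over $\nu$ with $P_{\nu,j}(T>\nu)>0$. This remains true if evaluations up to time $\nu$ are free.

*Proof.* The upper bound uses the unaffected streams only through $\mathbb E[G_k\mid\mathcal G_{k-1}]\le1$. This still follows from Lemma V.1 by conditioning frame by frame. The lower bounds are proved in Appendix B. ∎

Since $\mathcal S$ is fixed, this bound does not rely on densities that become rougher as $\beta\to0$.

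## VI. Examples

### A. A Dense Mean Shift

Let $K=[-1,1]^m$, $f=N(0,I)$ and $g=N(\mu,I)$ with $\mu\in K$. Then $c(x,y)=\|x-y\|_1$. The translation coupling and Jensen's inequality give $q^*=\|\mu\|_1$.

Let $k$ be the projection of $\mu$ onto $\theta K$. A linear $V_h$ gives $\Gamma(\theta)\le|\mu-k|^2/2$. The reverse inequality follows from (8) and (9) below with $p=N(k,I)$, because $\theta\kappa(\mu-k)=k\cdot(\mu-k)$. For $\mu=(1,\dots,1)/\sqrt m$ we obtain
$$R(q,\varepsilon)=\min_{\varepsilon\le\theta<1}\Big\{\tfrac12(1-\theta\sqrt m)_+^2+q\log\frac{1-\varepsilon}{1-\theta}\Big\}.$$
Here $\mathrm{KL}=1/2$, but attaining it takes $\sqrt m$ exact evaluations per step. For fixed $q$, $R(q,0)\sim q/\sqrt m$ as $m\to\infty$.

This separates score access from access to an unnormalized density. With the latter, the right side of (6) can be computed from two evaluations. It has mean one for every $h$, and with $\hat g=g$ and $p=f$ it is the likelihood ratio in the nominal model.

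The example also shows how much information the multiplier can carry. If the exact value $\lambda=1$ is supplied, SCUSUM coincides here with CUSUM.

### B. A GB-RBM with Separated Modes

Let $m=1$, $K=[-B,B]$, and
$$f(x)\propto\varphi(x)\cosh(Bx-1),\qquad g(x)\propto\varphi(x)\cosh(Bx+1).$$
These are GB-RBMs with one hidden unit, and the change exchanges the weights of the components $N(\pm B,1)$. Local score comparisons are known to be nearly blind to such changes [17].

As $B\to\infty$, $\mathrm{KL}\to2\tanh1$, while $q^*\le4B^2$. Corollary III.3(c) gives $R(1,0)=\Omega(B^{-2})$.

For comparison, write $t_\pm=\tanh(Bx\pm1)$. The Hyvärinen score difference used in [5] is
$$U(x)=Bx(t_+-t_-)+\tfrac12B^2(t_+^2-t_-^2).$$
It is $\Omega(B^2)$ on $[1/B,2/B]$, an interval of $f$-probability $\Omega(e^{-B^2/2}/B)$. The equation $\mathbb E_f[e^{\lambda U}]=1$ therefore forces $\lambda=O(1)$. Since $|t_+-t_-|=O(e^{-2B|x|})$,
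$$D_F(g\|f)=\tfrac12B^2\,\mathbb E_g[(t_+-t_-)^2]=O(Be^{-B^2/2}).$$
The coefficient of $\Lambda$ in the delay is thus $\Omega(e^{B^2/2}/B)$ for min-SCUSUM, even with its exact multiplier. For TCUSUM with small $\eta$ and one exact evaluation per step, it is $O(B^2)$.

## Appendix A. The Transport Representation

We use Kantorovich duality [18, Theorem 1.3]. For a nonnegative continuous cost $c$, an optimal coupling exists. Its cost is the supremum of $\int A_1\,dg-\int A_2\,dp$ over bounded continuous functions with $A_1(x)-A_2(y)\le c(x,y)$.

Let $\mathcal U=\{V_h-V_f:h\in\mathcal H\}$. This is the compact convex set of functions with $u(0)=0$ and $u(x)-u(y)\le c(x,y)$. Given $A_1,A_2$ as above, the function $\inf_y\{A_2(y)+c(\cdot,y)\}$ lies between $A_1$ and $A_2$. By the triangle inequality, it belongs to $\mathcal U$ up to a constant. Hence
$$W(g,p)=\max_{u\in\mathcal U}\int u\,(g-p).\tag{8}$$

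For $u=V_h-V_f$ and $p\in\mathcal H$,
$$\begin{aligned}\mathrm{KL}(g\|f_{\theta,h})&=\mathrm{KL}(g\|f)-\theta\int ug+\log\int fe^{\theta u}\\&\ge\mathrm{KL}(g\|f)-\mathrm{KL}(p\|f)-\theta\int u\,(g-p),\end{aligned}\tag{9}$$
since the difference is $\mathrm{KL}(p\|f_{\theta,h})$. Add $q\log\frac{1-\varepsilon}{1-\theta}$ and minimize over $(\theta,u)$. By (2) and (8), $R$ is at least the expression in (3) for every $p$.

For equality, use the variables $(\theta,w)=(\theta,\theta u)$. They range over a convex set, on which the objective of (1) is convex. Let $(\theta^*,w^*)$ be a minimizer, and let $p^*\propto fe^{w^*}$, so that $p^*\in\mathcal H$.

With $p=p^*$, the second line of (9) is the tangent of the first at $w^*$. After the logarithmic term is added, the two convex objectives have the same value and the same directional derivatives at $(\theta^*,w^*)$. This point therefore minimizes both, and (3) holds with maximizer $p^*$. ∎

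## Appendix B. Proof of the Lower Bounds

Fix $j$ and $s>R_j$, and write $f=f_j$, $g=g_j$.

**Step 1: A smooth competitor.** There are $\theta\in(\varepsilon,1)$, a constant $\Delta$, and a smooth function $u$ with $0<u<\Delta$ and $v_f+\nabla u\in K$, such that
$$s_0\triangleq\mathrm{KL}(g\|p)+q\log\frac1{1-\omega}<s,\qquad p\propto fe^{\theta u},\quad\omega=\frac{\theta-\varepsilon}{1-\varepsilon}.$$

To see this, start from a minimizer in (1) and increase $\theta$ slightly if necessary. Mollify $V_h$, which makes it smooth with gradient in $K$. Then replace $u=V_h-V_f$ by $M\tanh(u/M)$ for large $M$. This multiplies $\nabla u$ by a factor in $[0,1]$, so $v_f+\nabla u$ stays in $K$. By dominated convergence, these changes alter the objective arbitrarily little. Finally, add a constant to $u$.

**Step 2: Hiding the competitor.**

**Lemma B.1.** For every $\gamma>0$ and integer $N$, there is a random compatible pair $(H,v)$, taking finitely many values, with the following property. For any $k\le N$ points, with probability at least $e^{-\gamma}(1-\omega)^k$, both of the following hold:

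- $v=v_f$ in a neighborhood of each of the points;
- $H\ge e^{-\gamma}p$ everywhere.

The proof is in Appendix C. Fix $\gamma$ with $s_0+5\gamma<s$. Given $n$, we assign random pairs $(H_t,v_t)$ to stream $j$ at times $\nu<t\le\nu+n$. We require that, for all points $x_t$ and every fixed list of at most $qn+1$ evaluations,
$$\mathbb E\Big[\mathbf 1\{\text{all answers are nominal}\}\prod_tH_t(x_t)\Big]\ge e^{-3\gamma n}(1-\omega)^{qn+1}\prod_tp(x_t).\tag{10}$$

For Theorem V.5, take $\nu=0$. Use one pair from Lemma B.1, with $N\ge qn+1$, at all times. Then (10) is immediate.

For Theorem V.7, let $\nu$ be arbitrary. Choose $N$, independently of $n$, so that $(1-\omega)^N\le(1-e^{-\gamma})e^{-\Delta}$. Independently at each time in the window, use the pair of Lemma B.1 with probability $e^{-\gamma}$, and the nominal pair otherwise. Outside the window use the nominal pair. The possible pairs form the finite set $\mathcal S$. If $v_t$ is evaluated at $k$ points, then
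$$\mathbb E\big[\mathbf 1\{\text{these answers are nominal}\}H_t(x)\big]\ge e^{-3\gamma}(1-\omega)^kp(x).$$
For $k\le N$ this follows from the lemma. For $k>N$ the nominal pair alone contributes enough, since $f\ge e^{-\Delta}p$. Multiplying over $t$ gives (10).

**Step 3: Adaptive evaluations.** Fix the observations and the random seed, and run the procedure with the nominal oracles up to time $\nu+n$. This *nominal run* determines a fixed list of at most $qn+1$ evaluations made after time $\nu$. Earlier evaluations involve only nominal oracles.

Let $\mathcal O$ be the event that the random oracles give nominal answers to this list. By induction over the evaluations, on $\mathcal O$ the actual run coincides with the nominal run. Thus (10) applies to adaptive procedures.

Fix a stream $i\ne j$. Let $\mathcal T$ be the event that, for $t$ ranging over the window,
$$\sum_t\log\frac gp(X_{j,t})\le n\big(\mathrm{KL}(g\|p)+\gamma\big),\qquad\min_t\log\frac{g_i}{f_i}(X_{i,t})\ge-\gamma n.$$
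Both log-ratios are integrable, and the window is independent of $\mathcal F_\nu$. Hence $P_{\nu,j}(\mathcal T\mid T>\nu)\to1$ as $n\to\infty$, uniformly in $\nu$ and the procedure.

Let $\bar P$ denote probabilities in the perturbed models, averaged over the random pairs. Let $\mathcal A$ be any event determined by the nominal run up to time $\nu+n$. Fubini's theorem and (10) give
$$\begin{aligned}\bar P_\infty(\mathcal A\cap\mathcal T\cap\mathcal O)&\ge e^{-3\gamma n}(1-\omega)^{qn+1}\,\mathbb E_{\nu,j}\Big[\mathbf 1_{\mathcal A\cap\mathcal T}\prod_t\frac pg(X_{j,t})\Big]\\&\ge(1-\omega)e^{-n(s_0+4\gamma)}P_{\nu,j}(\mathcal A\cap\mathcal T).\end{aligned}\tag{11}$$

**Step 4: The false alarm constraint.** Take $\nu=0$, $n=\lfloor|\log\alpha|/s\rfloor$ and $\mathcal A=\{T\le n\}$. By (C1), the left side of (11) is at most $\alpha n\le ne^{-sn}$. Therefore $P_{0,j}(T\le n)\to0$ as $\alpha\to0$.

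**Step 5: The isolation constraint.** Take $n=\lfloor|\log\beta|/s\rfloor$ and $\mathcal A_t=\{T=t,\,D=j\}$ for $t$ in the window. On $\mathcal F_t$, a change in stream $i$ at time $t-1$ has likelihood ratio $(g_i/f_i)(X_{i,t})$ relative to no change. Under that change, $D=j$ is a false isolation. Thus (C2) gives
$$\bar P_\infty(\mathcal A_t\cap\mathcal T\cap\mathcal O)\le e^{\gamma n}\bar P_{t-1,i}(T=t,\,D=j)\le e^{\gamma n}\beta\,P_{\nu,j}(T>\nu).$$
The last step uses $t-1\ge\nu$ and the fact that the perturbed and nominal runs have the same law up to time $\nu$. Summing over $t$ and applying (11), we get
$$P_{\nu,j}\big(\{T\le\nu+n,\,D=j\}\cap\mathcal T\mid T>\nu\big)\le\frac{n\beta\,e^{n(s_0+5\gamma)}}{1-\omega}\to0.$$
By (C2) in the nominal model, stopping with $D\ne j$ has conditional probability at most $\beta$. Hence $P_{\nu,j}(T\le\nu+n\mid T>\nu)\to0$ as $\beta\to0$.

All these limits are uniform over procedures. Using Step 4 if $\alpha\le\beta$, and Step 5 with $\nu=0$ otherwise, proves Theorem V.5 in both settings. Step 5 with arbitrary $\nu$ completes the proof of Theorem V.7. ∎

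## Appendix C. Proofs of Some Lemmas

### Proof of Lemma B.1

Divide $[0,\Delta)$ into $M$ half-open cells of width $\delta=\Delta/M$. Let $\xi_0,\dots,\xi_{M-1}$ be independent Bernoulli$(\omega)$ variables. Choose a smooth $\chi:\mathbb R\to[0,1]$, compactly supported in $(0,1)$, with $(1-\int\chi)\Delta\le\gamma/4$. Define
$$\Phi(t)=\int_0^t\sum_l\xi_l\,\chi(t'/\delta-l)\,dt',$$
$$v=v_f+\Phi'(u)\nabla u,\qquad H\propto f\exp\{\varepsilon u+(1-\varepsilon)\Phi(u)\}.$$
Since $0\le\Phi'\le1$, the field $v$ lies between $v_f$ and $v_f+\nabla u$, and so takes values in $K$. Also $v_H=(1-\varepsilon)v+\varepsilon(v_f+\nabla u)$. Thus $(H,v)$ is compatible.

If $u(y)$ lies in cell $l$ and $\xi_l=0$, then $v=v_f$ near $y$. This holds for all $k$ given points with probability at least $(1-\omega)^k$. Conditioning on this event amounts to setting at most $N$ of the independent variables to zero, which changes $\Phi$ by at most $N\delta$. In terms of the original variables, the resulting function satisfies
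$$\sup_{0\le t\le\Delta}|\Phi(t)-\omega t|\le\frac\gamma4+(N+2)\delta+\delta\max_{l\le M}\Big|\sum_{l'<l}(\xi_{l'}-\omega)\Big|.$$

By Kolmogorov's inequality, the last term tends to zero in probability as $M\to\infty$. For large $M$, chosen independently of the points, the supremum is therefore at most $\gamma/2$ with probability at least $e^{-\gamma}$. Since $\theta=\varepsilon+(1-\varepsilon)\omega$, the exponents defining $H$ and $p$ then differ by at most $\gamma/2$. After normalization, $H\ge e^{-\gamma}p$. ∎

### Proof of Lemma V.2

Write $f=f_j$ and $g=g_j$. The design is a deterministic function of the two oracles, so the increments in the block are i.i.d. and independent of $\mathcal G_{k-1}$. All limits are as $L\to\infty$. Constants denoted $C$ do not depend on $L$.

*Convergence of the initialization.* The bounded fields $\hat v_f$ converge locally uniformly to $v_f$. Since $f$ is a candidate in the minimization, $\nabla V_{\hat f}\to\nabla V_f$ in $L^2(\varphi)$. Every limit point in $\mathcal H$ thus has the same weak gradient as $V_f$ and vanishes at the origin. Hence $\hat f\to f$, and likewise $\hat g\to g$.

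*Two approximations.* The marginals of $\pi$ lie in $\mathcal H$, so their moments of each order are bounded uniformly in $L$. Call $F_L(x,y)$ *negligible* if $|F_L|\le C(1+|x|+|y|)$ and $F_L\to0$ locally uniformly. Negligible functions have $\pi$-integral $o(1)$.

The actual law of $(x,y)$ is $(g/\hat g)(x)\,\pi(dx,dy)$. Dominated convergence gives $\int(g/\hat g-1)^2\hat g\to0$. By the Cauchy–Schwarz inequality, expectations of functions bounded by a fixed polynomial can therefore be computed under $\pi$ with error $o(1)$.

*Moments.* Both $a$ and $\hat a$ lie between $\eta|x-y|$ and $(2r+\eta)|x-y|$, and
$$|a(t)-\hat a(t)|\le|x-y|\,|v_f(x_t)-\hat v_f(x_t)|.$$
It follows that $z$ is bounded and that $|\mathcal N|$ is conditionally Poisson with mean at most $C|x-y|$. Also $|\log\mathcal E|\le C(1+|x|+|y|+|\mathcal N|)$. Thus $|\mathcal N|$ and $\log\mathcal E$ have bounded second moments, and
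$$\mathbb E|\mathcal N|=\bar a/z+o(1)\le(1-\eta)q+o(1).\tag{12}$$

*Drift.* With the nominal oracle, $\int_0^1a=(1-\varepsilon)c(x,y)+\eta|x-y|$. Taking logarithms in (5) gives
$$\mathbb E[\log\mathcal E\mid x,y]=\log\frac{\hat g}{f}(x)-\log\frac pf(y)-\varepsilon c(x,y)-\int_0^1a+\int_0^1\rho\Big(1+\log\frac a\rho\Big).$$
Replacing $f,c,a$ by $\hat f,\hat c,\hat a$ changes this by a negligible function. Put $\hat W=\int\hat c\,d\pi$. Since $\hat a/\rho=z$ and $\bar a-(\bar a/z)(1+\log z)=\psi_{q'}(\bar a)$, we obtain
$$\mathbb E[\log\mathcal E]=\mathrm{KL}(\hat g\|\hat f)-\mathrm{KL}(p\|\hat f)-\varepsilon\hat W-\psi_{q'}(\bar a)+o(1).$$

The same replacement gives $\bar a=(1-\varepsilon)\hat W+\eta\int|x-y|\,d\pi+o(1)$. Let $C_1=2\max_{h\in\mathcal H}\int|x|h$. We now use the Lipschitz property of $\psi_{q'}$, the choice of $p$, Theorem III.2, and continuity of $R$ in $(f,g)$. Together they give
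$$\mathbb E[\log\mathcal E]\ge R_j(q',\varepsilon)-C_1\eta-o(1).$$
By concavity, $R_j(q',\varepsilon)\ge(1-\eta)R_j(q,\varepsilon)$. With $C_0=C_1+\max_{\mathcal H\times\mathcal H}\mathrm{KL}$, this yields
$$\mathbb E[\log\mathcal E]\ge R_j(q,\varepsilon)-C_0\eta-o(1).\tag{13}$$

By (12) and Chebyshev's inequality, the block calls for more than $qL-1$ evaluations with probability $O(1/L)$. By (13) and the same inequality, its log-increments sum to less than $sL$ with probability $O(1/L)$. ∎
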